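# Minimal Widths and Optimal Classifier Size for Piecewise Continuous Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise continuous neural network (PCNN) uses a deep classifier to switch between $N$ feedforward networks, called sub-patterns. Kratsios and Zamanlooy proved that PCNNs approximate all piecewise continuous maps $[0,1]^d\to\mathbb R^D$ with classifier width $d+N+2$ and sub-pattern width $d+D+2$. Under the same hypothesis, we lower these widths to $\max\{d,2\}+1$ and $\max\{D,2\}$. For activations with a nondegenerate critical point, such as GELU and SiLU, we lower them to $\max\{d,2\}$ and $D$. For part-by-part approximation, the first pair is minimal for every monotone activation, and no activation improves on the second. For every non-affine piecewise $C^2$ activation, our classifier reaches Hausdorff error $\epsilon$ at these widths with $O(\sqrt N\epsilon^{-d/2}+N)$ parameters. For piecewise polynomial activations, this order is optimal among classifiers of any shape.

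**Keywords:** Piecewise Continuous Functions, Minimal Width, Deep Zero-Sets, Hausdorff Distance, Bit Extraction.

**MSC:** 68T07, 41A46, 49J53.

## 1 Introduction

Approximation theory for neural networks asks both which functions a model can reach and what resources it needs to reach them. Functions with jumps cannot be reached uniformly by continuous networks. For targets of the form

$$f=\sum_{n=1}^N f_nI_{K_n},\tag{1}$$

with continuous $f_n:[0,1]^d\to\mathbb R^D$ and compact $K_n$, Kratsios and Zamanlooy [1] introduced PCNNs. A classifier approximates the parts $K_n$ in Hausdorff distance, and separate networks approximate the sub-patterns $f_n$. Their main theorem gives widths $d+N+2$ and $d+D+2$. It follows by applying the theorem of Kidger and Lyons [2] to the $f_n$ and to the vector of distances to the $K_n$.

Sharper theorems on uniform approximation can be inserted into that argument. With $N$ outputs, width $d+N$ suffices for ReLU [3] and several of its variants [4]. Hwang [5] obtains $\max\{2d+1,N\}+\alpha$, where $\alpha\le2$ depends on the activation. Chu and Weinkove [6] show that $d+N$ is necessary for ReLU when $d\in\{2,3,4,7,8\}$ and $N\le d$. Even in $L^p$, which does not control Hausdorff distances, the width must be at least $\max\{d,N\}$; see [7, 8] for exact values. This route therefore cannot remove the dependence of the classifier's width on $N$.

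Known fast constructions need additional width. Yarotsky [9] approximates a scalar Lipschitz function by ReLU networks of depth $O(\epsilon^{-d/2})$ and width $2d+10$. Applied to each distance function, this gives a classifier of size $O(N\epsilon^{-d/2})$. At width $\max\{d,N\}+1$, Hernández and Zuazua [10] obtain depth $O(\epsilon^{-d})$ in $L^p$. Up to logarithms, $M$ separated points can be memorized with depth $\sqrt M$ at width $12$ [11], and with depth $M^{2/3}$ at width $3$ [12]. Memorization does not prevent a classifier from accepting unwanted points away from the data.

We approximate the sets directly and obtain the following widths.

| Result | Activation | Classifier | Sub-patterns |
|---|---|---|---|
| [1] | Assumption 2.3 | $d+N+2$ | $d+D+2$ |
| [1] with [3, 4] | ReLU and variants | $d+N$ | $d+D$ |
| [1] with [5] | as in [5] | $\max\{2d+1,N\}+\alpha$ | $\max\{2d+1,D\}+\alpha$ |
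| Theorem 3.1 | Assumption 2.3 | $\max\{d,2\}+1$ | $\max\{D,2\}$ |
| Theorem 3.1 | folding (e.g. GELU) | $\max\{d,2\}$ | $D$ |

We prove matching lower bounds on the widths. For piecewise polynomial activations we also determine the optimal size of the classifier, jointly in $N$ and $\epsilon$, and attain it at these widths in every dimension.

#### Organization of Paper

Section 2 fixes the model and the error measures. Section 3 states the results, and Section 4 lists what remains open. Appendix A proves the lower bounds, Appendix B develops the elementary constructions, and Appendix C proves the upper bounds.

## 2 Preliminaries

Let $X=[0,1]^d$, and let $d_H$ be the Hausdorff distance for the Euclidean norm. A *network* alternates affine maps with componentwise applications of a continuous function $\sigma$, beginning and ending with an affine map. Its *depth* is the number of hidden layers, and its *width* is the largest dimension of a hidden layer. Its *size* is the number of nonzero weights and biases.

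### 2.1 The PCNN Model

A *representation* with $\#F=N$ parts is a tuple $F=((f_n,K_n))_{n\le N}$, where $f_n\in C(X,\mathbb R^D)$ and $K_n\subseteq X$ is nonempty and compact. It *realizes* the function (1). For such a function, $N(f)$ is the least number of parts in a representation.

A *PCNN* is a representation $\hat F=((\hat f_n,\hat K_n))_{n\le N}$ in which the $\hat f_n$ are networks and

$$\hat K_n=\{x\in X:\hat c_n(x)\ge0\}$$

for one network $\hat c:\mathbb R^d\to\mathbb R^N$, the *classifier*. The sigmoid threshold of [1] is absorbed into the last bias. We use a closed inequality so that the parts are compact. Our constructions work equally with a strict one.

### 2.2 Error Measures

For $F$ as above and $G=((g_n,K_n'))_{n\le N}$, put

$$d_1(F,G)=\max_n\max\Big\{d_H(K_n,K_n'),\ \sup_X\|f_n-g_n\|\Big\}.$$

Set $d_1=\infty$ if the numbers of parts differ. The divergence used in [1] is

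$$D_{PC}(f|g)=\inf\big\{d_1(F,G)+|\#F-N(f)|+|\#G-N(f)|\big\},$$

where $F$ realizes $f$ and $G$ realizes $g$. The values of $g_n$ outside $K_n'$ do not affect $g$, which suggests the following measure.

**Definition 2.1 (Part-by-Part Error).**

$$\mathcal E(F|G)=\max_n\max\Big\{d_H(K_n,K_n'),\ \sup_{K_n'}\|f_n-g_n\|\Big\}.$$

**Proposition 2.2 (The Part-by-Part Error Dominates the Divergence).** *If $F,G$ realize $f,g$ and $\#F=\#G=N(f)$, then $D_{PC}(f|g)\le\mathcal E(F|G)$.*

Upper bounds for $\mathcal E$ thus imply upper bounds in the sense of [1]. We state lower bounds for $\mathcal E$ because $D_{PC}$ by itself does not constrain the classifier. To see this, start from a minimal representation. Add finitely many points to each $K_n$ to make it $\epsilon$-dense, and redefine $f_n$ off the old part so that it vanishes at the new points. This leaves $f$ unchanged. Replacing every part by $X$ then gives a continuous function at divergence at most $\epsilon$.

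### 2.3 Activation Functions

Throughout, we impose the hypothesis of [1, 2].

**Assumption 2.3.** The function $\sigma$ is continuous and non-affine. Its derivative exists near some point $x_0$, is continuous at $x_0$, and is nonzero there.

We call $\sigma$

- *curved* if it is $C^2$ and non-affine on some open interval;
- *cornered* if it is not curved and has distinct finite one-sided derivatives at some point;
- *folding* if it is $C^2$ near a point where $\sigma'=0$ and $\sigma''\ne0$.

Every non-affine piecewise $C^2$ activation is curved or cornered. Folding activations are curved. They include GELU, SiLU, Mish, hard-swish, the sine and the square. Put

$$m=\max\{d,2\},\qquad (w_c,w_f)=\begin{cases}(m,\ D)&\text{if $\sigma$ is folding},\\ (m+1,\ \max\{D,2\})&\text{otherwise.}\end{cases}$$

## 3 Main Results

### 3.1 Universal Approximation by Narrow PCNNs

**Theorem 3.1 (Narrow PCNNs are Universal).** *For every representation $F$ with $N$ parts and every $0<\epsilon\le1$, there is a PCNN $\hat F$ with $N$ parts, classifier width at most $w_c$ and sub-pattern width at most $w_f$, such that*

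$$\mathcal E(F|\hat F)<\epsilon.$$

*If $\sigma$ is curved or cornered, the classifier can at the same time be given depth and size at most*

$$C_d\big(\sqrt N\,\epsilon^{-d/2}+N\big),$$

*where $C_d$ depends only on $d$. In particular, every piecewise continuous $f$ satisfies $D_{PC}(f|\hat f)<\epsilon$ for the realization $\hat f$ of such a PCNN with $N(f)$ parts.*

The parts may overlap and need no regularity. Pairing this classifier with the sub-pattern networks of [1] also gives $d_1(F,\hat F)<\epsilon$. Thus the improvements to the classifier persist if the sub-patterns must be accurate on all of $X$.

### 3.2 Optimality

**Theorem 3.2 (The Widths are Minimal).** *If $\sigma$ is monotone or folding, the approximation claim of Theorem 3.1 fails when either $w_c$ or $w_f$ is decreased, even if the other width is unrestricted. For every $\sigma$, classifier width $\max\{d,2\}$ and sub-pattern width $D$ are necessary.*

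For $d\ge2$, a single part already forces these widths. For $d=1$, four parts suffice.

**Theorem 3.3 (The Classifier's Size is Optimal).** *Let $\sigma$ be piecewise polynomial with finitely many pieces. There is $c=c(d,\sigma)>0$ with the following property. For all $N\ge1$ and $0<\epsilon\le1/4$, there are nonempty compact $K_1,\dots,K_N\subseteq X$ such that every classifier with $\max_nd_H(K_n,\hat K_n)<\epsilon$ has size at least*

$$c\big(\sqrt N\,\epsilon^{-d/2}+N\big).$$

Hence, for ReLU, leaky ReLU and hard-swish, one classifier has both minimal width and optimal size. At fixed width, its depth is also of optimal order whenever $N$ is at most a small multiple of $\epsilon^{-d}$.

For comparison, the appendix of [1] states depth $O(\epsilon^{-2d})$ for smooth activations and $O(\epsilon^{1-d})$ for ReLU, at larger widths. Theorem 3.3 shows that the latter cannot hold for $d=1$.

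### 3.3 Approximation in Measure

The parts built for Theorem 3.1 lie in small neighborhoods of finite sets, as the Hausdorff distance permits. This is what allows the sub-patterns to be narrower than the input. The classifier's width does not depend on this feature.

**Theorem 3.4 (Narrow Classifiers Also Capture the Mass).** *Let $F$ realize $f$, and let $\mathbb P$ be a Borel probability measure on $X$ with $\mathbb P(K_n\cap K_k)=0$ for $n\ne k$. For $\epsilon>0$ and $1\le p<\infty$, there is a PCNN with pairwise disjoint parts, classifier width at most $w_c$ and sub-pattern width at most $\max\{w_c,D\}$, such that*

$$\mathcal E(F|\hat F)<\epsilon,\qquad\max_n\mathbb P(K_n\triangle\hat K_n)<\epsilon,\qquad\|f-\hat f\|_{L^p(\mathbb P)}<\epsilon.$$

Some restriction on overlaps is needed here. If all $2^N$ membership patterns have positive mass, an accurate classifier must realize them all, so its last hidden layer needs $N$ neurons.

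## 4 Conclusion

The number of parts need not affect the width of a PCNN. For monotone and for folding activations, the minimal widths for part-by-part approximation are exactly $(w_c,w_f)$. For the remaining activations, our upper and lower bounds differ by at most one.

We have not bounded the magnitudes of the weights or optimized the depth of the sub-patterns. The minimal width for approximating a sub-pattern uniformly on all of $X$ is a separate problem [5, 6], which we do not settle.

## Appendix A. Proofs of the Negative Results

### A.1 Proof of Theorem 3.2

*Classifiers with arbitrary activation.* A network of width less than $d$ is constant along some direction. Each nonempty $\hat K_n$ then meets $\partial X$, so it cannot approximate the singleton at the center of $X$. At width one, all outputs are affine functions of one scalar. Among any three parts, two are then nested, so three distinct singletons cannot be approximated.

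*Classifiers with monotone activation.* We use the perturbation argument of Johnson [13]; see also [14]. Let $\hat c$ have width at most $w$, where $w\ge d$. Pad its layers to dimension $w$, perturb the hidden weight matrices to full rank, and replace $\sigma(t)$ by the strictly monotone function $\sigma(t)\pm\delta t$. This shows that $\hat c$ is a uniform limit on $X$ of maps $\ell\circ\Gamma$, with $\ell$ affine and $\Gamma:\mathbb R^d\to\mathbb R^w$ continuous and injective.

If $w=d$, then $\Gamma$ is open, so each $\ell_n\circ\Gamma$ attains its maximum over $X$ on $\partial X$. The same holds for $\hat c_n$, and again the center cannot be approximated.

It remains to exclude $d=1$, $w=2$. Take six disjoint nondegenerate closed intervals in $X$, one for each pair $\{a,b\}\subset\{1,2,3,4\}$. Put one endpoint of that interval in $K_a$ and the other in $K_b$. Let $\epsilon$ be less than half the least distance between the twelve endpoints, and suppose $d_H(K_n,\hat K_n)<\epsilon$ for all $n$.

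Add a small positive constant to each output. Then $\hat c_n$ is negative outside the open $\epsilon$-neighborhood of $K_n$, and positive somewhere within $\epsilon$ of each point of $K_n$. These strict inequalities also hold for some $\ell\circ\Gamma$. Choose an open disc $U\supset\Gamma(X)$ and set

$$\Omega=\{y\in U:\ell_n(y)<0\ \text{for all }n\},\qquad\Sigma_a=\{y\in U:\ell_a(y)=0,\ \ell_n(y)<0\ \text{for }n\ne a\}.$$

Near the interval of $\{a,b\}$, travel from a point where $\ell_a\circ\Gamma>0$ to one where $\ell_b\circ\Gamma>0$. Between the last zero of the first function and the first zero of the second, $\Gamma$ traces an arc through $\Omega$ from $\Sigma_a$ to $\Sigma_b$. The six arcs are disjoint, since $\Gamma$ is injective.

The set $\Omega$ is bounded, open and convex, and the $\Sigma_a$ are four disjoint segments of its boundary. The two arcs joining opposite segments in the cyclic order must meet, by the Jordan curve theorem. This is a contradiction.

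*Sub-patterns.* Take $N=1$ and $K_1=X$, and suppose $\mathcal E(F|\hat F^k)\to0$. Every $x\in X$ is then a limit of points $x^k$ with $\hat f_1^k(x^k)\to f_1(x)$.

At width less than $D$, the image of $\hat f_1^k$ lies in a hyperplane. This is impossible for large $k$ if $f_1$ takes $D+1$ affinely independent values.

At width one with monotone $\sigma$ and $D=1$, the network is a monotone function of a linear form. Its value at a convex combination of points is at most its largest value at those points. Apply this to points converging to the vertices and to the center $x_*$ of $X$. For $f_1(x)=-\|x-x_*\|$, the limit gives $0\le-\sqrt d/2$, a contradiction. ∎

### A.2 Proof of Theorem 3.3

We adapt the sign-counting method of Goldberg and Jerrum [15]. A Hausdorff approximant can accept a point anywhere in a small ball, so we first eliminate the input variables. We use two facts from real algebraic geometry [16, Chapters 5, 7 and 11].

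1. Given $k$ polynomials of degree at most $\Delta$ in $(\theta,y)$, with $y\in\mathbb R$, there are $(2k\Delta)^{O(1)}$ polynomials in $\theta$, of degree at most $2\Delta^2$, with the following property. Over any connected semialgebraic set where their signs are constant, the cylinder splits into finitely many continuous semialgebraic graphs and the bands they bound. The original polynomials have constant signs on each graph and band.
2. The sign conditions of $k$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(Ck\Delta)^W$ connected components in total, for an absolute constant $C$.

Suppose size $W$ suffices for all choices of the $K_n$. An output with no nonzero incoming weight or bias gives $\hat K_n=X$. Taking singletons therefore shows that $W\ge N$.

Delete hidden neurons without a nonzero outgoing weight. At most $W$ hidden neurons remain. So all our classifiers belong to $e^{O(W^2)}$ architectures, each parametrized by $\theta\in\mathbb R^W$.

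Choose $M\ge\max\{2,(3\epsilon)^{-d}\}$ points $x_j\in X$ at mutual distances at least $3\epsilon$. Let each $K_n$ be any nonempty subset of these points. An accurate $\hat K_n$ meets the open $\epsilon$-ball about $x_j$ exactly when $x_j\in K_n$. The classifiers must therefore produce at least $(2^M-1)^N$ patterns of intersections between parts and balls.

Fix an architecture. For each assignment of a polynomial piece of $\sigma$ to every hidden neuron, list the resulting outputs and all differences between preactivations and breakpoints. Add the polynomials $\|x-x_j\|^2-\epsilon^2$. This gives $2^{O(W)}+M$ polynomials in $(\theta,x)$, of degree $2^{O(W)}$. Layer by layer, their signs determine the pieces actually used. They therefore determine which parts and balls contain a given $x\in X$. Add also the $2d$ affine functions defining $X$.

Apply Fact 1 successively to the $d$ coordinates of $x$. We obtain $(2^WM)^{O(1)}$ polynomials in $\theta$, of degree $2^{O(W)}$. On each connected component of their sign conditions, the set of original sign vectors attained as $x$ varies is constant. So is the intersection pattern. Fact 2, summed over architectures, gives

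$$NM\le C\,W(W+\log M).$$

Since $\log M\le\sqrt{NM}$, it follows that $W\ge c\sqrt{NM}$. Together with $W\ge N$, this proves the theorem. ∎

## Appendix B. Proofs of Supporting Results

**Proof of Proposition 2.2.** Extend $(g_n-f_n)|_{K_n'}$ continuously to $X$, and project the extension onto the closed ball of radius $\mathcal E(F|G)$. Call the result $e_n$. The representation $((f_n+e_n,K_n'))_n$ realizes $g$ and is at $d_1$-distance at most $\mathcal E(F|G)$ from $F$. Both penalties in $D_{PC}$ vanish. ∎

### B.1 Elementary Steps

A map is *attainable at width $w$* if it is a locally uniform limit of networks of width at most $w$. It has *cost* at most $L$ if those networks can be taken of depth at most $L$. Attainability is preserved by locally uniform limits and by composition. Costs add under composition, and a common bound on the cost survives limits. Affine maps are absorbed at no cost. Strict inequalities on compact sets pass from an attainable map to an approximating network.

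We call coordinates *registers* and write $z_i\leftarrow\cdots$ for a map changing only $z_i$. A *shear by $g$* is a step $z_i\leftarrow z_i+g(z_j)$ with $i\ne j$. Invertible affine changes in the argument and value of $\sigma$ do not change the networks of a given width and depth, and we use them freely.

Put $\rho(t)=t^2$ for curved $\sigma$, and $\rho(t)=|t|$ for cornered $\sigma$.

**Lemma B.1.** *The following maps on $k$ registers are attainable, where $\ell$ is any affine function.*

*(a) The step $z_i\leftarrow\sigma(z_i)$ at width $k$, and the map $z\mapsto(z,\sigma(\ell(z)))$ at width $k+1$.*

*(b) For curved $\sigma$, any shear by a polynomial of degree $n$, at width $k$ and cost $n$.*

*(c) For curved or cornered $\sigma$, the map $z\mapsto(z,\rho(\ell(z)))$, at width $k+1$ and cost $1$.*

*(d) For folding $\sigma$, the step $z_i\leftarrow z_i^2$, at width $k$ and cost $1$.*

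*Proof.* As in [2], one neuron carries a register through a layer, because

$$\frac{\sigma(x_0+\delta t)-\sigma(x_0)}{\delta\sigma'(x_0)}\to t.$$

This proves (a). At a nondegenerate critical point, division by $\delta^2$ in place of $\delta\sigma'(x_0)$ gives a nonzero multiple of $t^2$, proving (d). At a corner, division by $\delta>0$ gives $\alpha t+\beta|t|$ with $\beta\ne0$, proving (c) for cornered $\sigma$.

For curved $\sigma$, choose a point where $\sigma'\sigma''\ne0$ and normalize so that $\sigma(t)=t+t^2+o(t^2)$. Then

$$\delta^{-2}\big(\sigma(\delta t+\delta^2s)-\delta t\big)\to s+t^2.$$

Thus quadratic shears cost one layer and need no extra neuron. This also completes (c).

For (b), we induct on the degree. Degenerations of this type occur in the theory of plane polynomial automorphisms; see [17] and the work of Furter cited there. Let $\Pi$ be the degree-$n$ Taylor polynomial of $(1-\sqrt{1-4t})/2$. That series solves $y-y^2=t$ and has positive coefficients in all positive degrees. Hence

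$$\Pi-\Pi^2=t-\kappa t^{n+1}+O(t^{n+2}),\qquad\kappa>0.$$

Given $g$ of degree at most $n$, a degree-$n$ shear and a rescaling replace $s$ by

$$u=\Pi(\delta t)+\delta^{n+1}(s+g(t)).$$

A quadratic shear and a rescaling replace $t$ by $\delta t-u+u^2$. Locally uniformly,

$$\Big(\frac u\delta,\ -\frac{\delta t-u+u^2}{\delta^{n+1}}\Big)\to\big(t,\ s+g(t)-\kappa t^{n+1}\big).$$

Rescaling $s$ gives any leading coefficient. Raising the degree by one thus costs one more layer. ∎

**Lemma B.2.** *For every $\sigma$, all continuous shears of $\mathbb R^m$ are attainable at width $w_c$. Given $0<r<r'<R$, so is a step $z_i\leftarrow\phi(z_i)$ with $\phi(t)<0$ for $|t|\le r$ and $\phi(t)>0$ for $r'\le|t|\le R$.*

*Proof.* For curved $\sigma$, use Lemma B.1, the Weierstrass theorem, and $\phi(t)=t^2-rr'$.

Otherwise $w_c=m+1$ and $\sigma$ is not a polynomial. The span of the functions $\sigma(at+b)$ is then dense in $C(\mathbb R)$ [18]. Adding one summand at a time with Lemma B.1(a) gives every shear.

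Next we obtain a flow by Euler steps, as in [19]. Let $v(t)=-t\max\{0,r'-|t|\}$. On a large interval, approximate $v$ within $\eta$ by a finite sum of functions $g_j(t)=c_j\sigma(a_jt+b_j)$. For small $h$, the attainable steps $t\leftarrow t+hg_j(t)$ compose to $t+hv(t)$ with error at most $2h\eta$. Since $v$ is Lipschitz, the discrete Gronwall inequality shows that $T/h$ repetitions approximate its time-$T$ flow $\chi$ with error $O_T(\eta+h)$. So $z_i\leftarrow\chi(z_i)$ is attainable. The flow fixes all $|t|\ge r'$ and contracts $[-r,r]$ to $0$ as $T\to\infty$.

Choose a compact interval on which $\sigma$ is not affine. For a suitable sign and affine $\ell$, the function $\pm\sigma-\ell$ vanishes at the endpoints and is negative somewhere inside. For small $\beta>0$, the function $\pm\sigma(t)-\ell(t)-\beta t^2$ has an interior minimum $t_*$. For small $\delta>0$ and a suitable $\alpha$, it follows that

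$$e(t):=\pm\big(\sigma(t_*+\delta t)-\sigma(t_*)\big)-\alpha t\ge\beta\delta^2t^2\qquad(|t|\le R).$$

The step $z_i\leftarrow e(z_i)$ is attainable, and $e(0)=0$. Take $\phi=e\circ\chi-\beta\delta^2r'^2/2$ with $T$ large. ∎

### B.2 Finite Data

Width-two memorization is known for ReLU [20]. We need a vector-valued version under Assumption 2.3.

**Lemma B.3.** *Every map from a finite subset of a Euclidean space to $\mathbb R^D$ can be approximated arbitrarily well by networks of width $w_f$.*

*Proof.* A linear form maps the points to distinct numbers $t_1<\dots<t_M$.

*Step 1.* We claim that any scalar values at the $t_j$ can be approximated by a function $g$ for which $z_i\leftarrow g(z_l)$, $i\ne l$, is attainable without an extra neuron. For curved $\sigma$, set $z_i\leftarrow0$ and use polynomial interpolation.

Suppose $\sigma$ is not curved. Consider the functions of $t$ obtained from $0$ by repeatedly multiplying by scalars, adding affine functions, and applying $\sigma$. Each gives an attainable step, by Lemma B.1(a). Let $\mathcal Y\subseteq\mathbb R^M$ be the closure of their vectors of values. It is invariant under the same three operations. We show that $\mathcal Y=\mathbb R^M$, identifying functions with their vectors of values.

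First suppose $\sigma$ is affine near $x_0$. Move to a finite endpoint of the maximal interval of affinity. After normalization, $\sigma(t)=t+\psi(t)$, where $\psi=0$ on $[-1,0]$ and $\psi(u)\ne0$ for arbitrarily small $u>0$. For each $k$, choose an affine $\ell$ with $\psi(\ell(t_k))\ne0$ and $\ell(t_j)\in(-1,0)$ for $j<k$. If $y\in\mathcal Y$, then

$$y+\alpha^{-1}\psi\big(\ell+\alpha(y-y_k)\big)=y_k+\alpha^{-1}\big(\sigma(\ell+\alpha(y-y_k))-\ell\big)\in\mathcal Y.$$

For small $|\alpha|$, this fixes the first $k-1$ coordinates and adds $\psi(\ell(t_k))/\alpha$ to the $k$-th. The increment can be any sufficiently large number of either sign, so two such steps add any prescribed number. (The bound on $|\alpha|$ is the same in both steps if one first subtracts a constant as follows.) Indeed, more generally use $\ell+\alpha y$ in place of $\ell+\alpha(y-y_k)$. For a prescribed increment $b$, choose $\ell$ with a fixed small slope and $\ell(t_k)=u-\alpha y_k$, where $u$ ranges over a small interval $[0,u_0]$ with $\psi(u_0)\ne0$. Take $|\alpha|$ so small that the first $k-1$ arguments stay in $(-1,0)$, and choose its sign so that $\alpha b$ lies between $0$ and $\psi(u_0)$. The intermediate value theorem gives $u$ with $\psi(u)/\alpha=b$, so a single step of this form suffices. Induction on $k$ gives $\mathcal Y=\mathbb R^M$.

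Otherwise $\sigma$ is not a polynomial on any neighborhood of $x_0$. Normalize so that $x_0=0$ and $\sigma(t)=t+\psi(t)$, with $\psi(0)=\psi'(0)=0$. The set

$$V=\{v:\mathcal Y+\mathbb Rv\subseteq\mathcal Y\}\subseteq\mathcal Y$$

is a subspace containing the affine functions.

Suppose there are affine $\ell_k\to0$ with $\psi(\ell_k)\notin V$. Write $\psi(\ell_k)=v_k+\alpha_ke_k$, where $v_k\in V$, $e_k\perp V$ is a unit vector, and $0<\alpha_k\to0$. Pass to a subsequence with $e_k\to e$. For $y\in\mathcal Y$, the vectors

$$\frac{\sigma(\ell_k+\alpha_ky)-\ell_k-v_k}{\alpha_k}=y+e_k+\frac{\psi(\ell_k+\alpha_ky)-\psi(\ell_k)}{\alpha_k}$$

lie in $\mathcal Y$. They tend to $y+e$, because $\psi'$ is continuous at $0$. By scaling, $e\in V$, a contradiction.

Consequently, any nonzero $c\perp V$ would satisfy $\sum_jc_j\psi(at_j+b)=0$ for all small $a,b$. By the Vandermonde determinant, $\sum_jc_jt_j^k\ne0$ for some $k<M$. Mollify in $b$ and differentiate $k$ times in $a$ at $0$. All sufficiently fine mollifications of $\psi$ then have zero $k$-th derivative on a fixed neighborhood of $0$. So $\psi$ is a polynomial there, a contradiction. Hence $V=\mathcal Y=\mathbb R^M$.

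*Step 2.* Use $\max\{D,2\}$ registers, with $t$ stored in $z_2$. Perturb the targets so that their first coordinates are distinct. By Step 1, write distinct approximations of those coordinates into $z_1$. Then write each remaining target coordinate as a function of $z_1$.

*Step 3.* It remains to treat folding $\sigma$ with $D=1$. Let $J\ge M$ be a power of two. The polynomials $(t_j+b)^J$ in $b$ are linearly independent. Thus, for all but countably many $b$, their values $u_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(\cos\lambda u_j)_j$, $\lambda\in\mathbb R$, are dense in $[-1,1]^M$. The Chebyshev polynomials satisfy $T_\nu(\lambda u/\nu)\to\cos\lambda u$ as $\nu\to\infty$ through powers of two. Both $T_\nu$ and $(t+b)^J$ are compositions of squares and affine maps. Lemma B.1(d) and a final scaling finish the proof. ∎

## Appendix C. Proofs of the Upper Bounds

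We twice use the following consequence of compactness.

**(P)** If $a,b$ are continuous on a compact set, $b\ge0$, and $a<0$ wherever $b=0$, then $a-Cb<0$ everywhere for large $C$.

### C.1 A Classifier for Every Activation

We place the labels along the graph of a convex function. Its supporting lines then read out any number of classes from two registers. Reducing grid cells to scalar codes is in the spirit of [7].

**Lemma C.1.** *Let $P_1,\dots,P_N\subset\mathbb R^d$ be disjoint nonempty finite sets, and let $0<r<r'$. For $\xi\in\bigcup_nP_n$, put $Q_\xi=\xi+[-r,r]^d$ and $Q'_\xi=\xi+[-r',r']^d$. Suppose that, on each coordinate axis, any two projections of the $Q'_\xi$ are equal or disjoint. Then some classifier of width $w_c$ satisfies*

$$\hat c_n>0\ \text{ on }\bigcup_{\xi\in P_n}Q_\xi,\qquad\hat c_n<0\ \text{ on }X\setminus\bigcup_{\xi\in P_n}\operatorname{int}Q'_\xi.$$

*Proof.* For $d=1$, identify the line with $\mathbb R\times\{0\}$ and replace the intervals by concentric squares. We may thus work in $\mathbb R^m$.

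A shear translates a cube if its function is constant on the relevant projection of that cube. Shears of this kind, $z_1\leftarrow z_1+g_i(z_i)$ for $i\ge2$, make the first projections of all the $Q'_\xi$ disjoint. Let $t_\xi$ be any numbers at mutual distances greater than $2r'$. A shear of $z_2$ by a function of $z_1$ moves the second coordinate of each center to $t_\xi$. Shears by functions of $z_2$ then move the other coordinates to $0$. Exchange the first two registers. We obtain a homeomorphism $H$, attainable at width $w_c$, such that

$$H(x)=x-\xi+(t_\xi,0,\dots,0)\qquad(x\in Q'_\xi).\tag{2}$$

Choose the $t_\xi$ so that the sets $S_n=\bigcup_{\xi\in P_n}[t_\xi-r,t_\xi+r]$ have disjoint convex hulls $J_n$. Let $h$ solve $h''=\operatorname{dist}(\cdot,\bigcup_nJ_n)$. It agrees with an affine function $\ell_n$ on $J_n$, and $h>\ell_n$ elsewhere. Take $\phi$ from Lemma B.2, with $R$ bounding $H(X)$. For $z=H(x)$, put

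$$c_n(x)=-\phi(z_2)-C\Big[h(z_1)-\ell_n(z_1)+\operatorname{dist}\Big(z_1,\bigcup_kS_k\Big)+\sum_{i\ge3}\operatorname{dist}(z_i,[-r,r])\Big].$$

Apply $\phi$ to the second register and add the nonlinear terms to it by shears. All the $c_n$ are then affine in the first two registers, so $c$ is attainable.

On $Q_\xi$ with $\xi\in P_n$, the bracket vanishes and $c_n>0$. Conversely, suppose $x\in X$, the bracket vanishes, and $\phi(z_2)\le0$. Then $z\in H(\operatorname{int}Q'_\xi)$ for some $\xi\in P_n$, so $x\in\operatorname{int}Q'_\xi$. Now (P) gives the second inequality for large $C$. ∎

### C.2 A Classifier of Optimal Size

In this subsection $\sigma$ is curved or cornered, and all steps act on $m$ registers at width $w_c$. A function has *order $n$* if it is a polynomial of degree at most $n$ (curved case), or is continuous and piecewise affine with at most $n$ breakpoints (cornered case). Such functions interpolate any $n$ values. By Lemma B.1, a shear of order $n$ costs $O(n)$, and the step $z_i\leftarrow\rho(z_i)$ costs $1$. In the cornered case, applying a function of order one to a register also costs $1$.

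For $\nu=2^k$, let $T_\nu$ be the $k$-th iterate of $2\rho-1$. Applying it to a register costs $k$. Put $\omega(\theta)=\cos\pi\theta$ in the curved case and $\omega(\theta)=1-2\operatorname{dist}(\theta,2\mathbb Z)$ in the cornered case. Then

$$T_\nu(\omega(\theta))=\omega(\nu\theta),\qquad T_\nu(t)\ge1\quad(|t|\ge1,\ \nu\ge2).$$

The zeros of $T_\nu$ lie in $G_\nu=\{\omega(j/2\nu):0\le j\le2\nu\}$. Since $\omega$ is $\pi$-Lipschitz, every closed subinterval of $[-1,1]$ of length $4/\nu$ contains a zero. Since $|\omega'|\ge2$ where $|\omega|\le1/2$, the points of $G_\nu\cap[0,1/2]$ are at least $1/\nu$ apart.

The first lemma compresses the input to an address $a$ and a defect $s$.

**Lemma C.2 (Addresses).** *Let $q\ge16$ be a power of two, and let $M=q^d$. There are a finite $16\sqrt d/q$-dense set $\mathcal G\subset X$ and a map $x\mapsto(a(x),s(x))$ of cost $O(\sqrt M)$ such that, on $X$:*

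*(i) $s\ge0$, and $s=0$ on $\mathcal G$;*

*(ii) $V=a(\{s=0\})$ is a subset of $[0,M]$ whose points are at least $2$ apart;*

*(iii) if $s(x)=0$ and $a(x)=a(\xi)$ with $\xi\in\mathcal G$, then $x=\xi$.*

*Proof.* Rescale $X$ to $[0,1/4]^d$. Put

$$t(x)=\sum_{i=1}^dq^{1-i}x_i\in[0,1/2],\qquad a=2Mt,$$

$$\mathcal G=\{x\in X:T_q(x_i)=0\text{ for }i<d,\ T_M(t(x))=0\}.$$

Choosing the coordinates in order, we can place each in any prescribed subinterval of $[0,1/4]$ of length $4/q$. This gives the density after scaling back. If two points of $\mathcal G$ first differ in coordinate $i<d$, that coordinate changes $t$ by at least $q^{-i}$, while the later ones contribute at most $q^{-i}/2$. A difference in the last coordinate alone also changes $t$. Thus $t$ is injective on $\mathcal G$.

At cost $O(\log M)$, compute $t$ and $s_0=\sum_{i<d}\rho(T_q(x_i))$. If $d=1$, then $s_0=0$ and the second register is free. If $d\ge3$, a third register is free. In both cases we can copy $t$ and obtain

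$$s=s_0+\rho(T_M(t)).\tag{3}$$

Its zero set is $\mathcal G$, and (i)–(iii) follow.

For $d=2$ there is no free register, but we can afford cost $O(q)$. Let $g=\rho\circ T_q$. It has order $2q$, and $g\circ T_q=\rho\circ T_M$.

In the cornered case, replace $s_0$ by $u=T_q(t)+\delta s_0$. Write $g=\sum_jg_j$ with $O(q)$ summands of order one, and apply the steps $u\leftarrow u+\delta g_j(u)$ in turn. The result is

$$T_q(t)+\delta\big(s_0+g(T_q(t))\big)+O(\delta^2).$$

Subtract $T_q(t)$, divide by $\delta$, and let $\delta\to0$. This gives (3) at cost $O(q)$.

In the curved case, the step $s\leftarrow(t-b)s$ has bounded cost, as the limit of

$$s\leftarrow\frac{(t-b+\delta s)^2-(t-b)^2}{2\delta}.$$

Since $T_q'$ has only real roots, multiplication by $T_q'(t)$ costs $O(q)$. The three successive steps

$$s\leftarrow T_q(t)+\delta s,\qquad t\leftarrow t-\delta g(s),\qquad s\leftarrow(s-T_q(t))/\delta$$

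converge to the shear $s\leftarrow s+T_q'(t)g(T_q(t))$, also at cost $O(q)$. Multiplying by $T_q'(t)$ before and after this shear yields

$$s=T_q'(t)^2\big(s_0+T_M(t)^2\big).$$

At any additional zero of $s$, we have $t=\omega(j/q)\in G_M$ and $T_M(t)=1$. Hence (i)–(iii) still hold. ∎

The next lemma is a form of bit extraction [21]. It uses one register and stores a block of bits in a translation.

**Lemma C.3 (One Shift Stores a Block).** *For integers $1\le B\le M$, there is a step $z_i\leftarrow\Phi(z_i)$ of cost $O(B+\log M)$ with the following property. Let $V\subset[0,M]$ have points at least $2$ apart, and let $A\subseteq V$ lie in an interval of length $B$. Then, for some $b$,*

$$\Phi(v+b)\le-\tfrac12\quad(v\in A),\qquad\Phi(v+b)\ge\tfrac12\quad(v\in V\setminus A).$$

*Proof.* We first construct $\Phi$, a number $R\ge B+1$, and a nondecreasing absolutely continuous $\Theta$ on $[-M,R]$ such that:

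1. $\Phi=\omega\circ\Theta$ on $[-M,R]$, and $\Phi\ge1$ on $[R,\infty)$;
2. $0\le\Theta\le1/4$ on $[-M,-1]$, and $\Theta(1)-\Theta(0)\ge3$;
3. $\Theta'(v')\ge6\Theta'(v)$ when $v\ge0$, $v+1\le v'<R$, and both derivatives exist.

In the cornered case, let $\Theta$ vanish on $(-\infty,0]$ and have slope $3\cdot6^j$ on $[j,j+1]$ for $0\le j\le B+1$. Continue it with the last slope. It is a composition of $B+2$ functions of order one. Since $\Theta(B+2)\ge2\Theta(B+1)$, some $R\in[B+1,B+2]$ makes $\nu=\Theta(R)$ a power of two. Take $\Phi=T_\nu(1-2\Theta/\nu)$, and note that $\log\nu=O(B)$.

In the curved case, put $R=B+1$ and $n=R+M$. Choose a power of two $J$ with $4n<J\le8n$, and let $y(v)=((v+M)/n)^J$. Within $[-M,R]$, a shift to the right by at least $1$ multiplies both $y$ and $y'$ by at least $(1+1/n)^{J-1}\ge16$. Choose a power of two $\nu$ with $1\le\nu y(0)<2$, and set

$$\Phi=T_\nu(1-2y^2),\qquad\Theta=\frac{2\nu}\pi\arcsin y.$$

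Properties 1 and 3 follow directly. From $2\nu y/\pi\le\Theta\le\nu y$ we get $\Theta(-1)\le1/8$ and $\Theta(1)-\Theta(0)\ge32/\pi-2$, which gives Property 2. The cost is $O(\log J+\log\nu)$, where $J=O(M)$ and $\log\nu=O(1+JR/M)=O(B)$.

If $A$ is empty, take $b=R$. Otherwise translate so that $\min A=0$. Then $V\subset[-M,M]$, and we seek $b\in[0,1]$. Properties 1 and 2 handle all negative points of $V$.

Process the nonnegative points in increasing order, shrinking a closed interval $I$ of candidate shifts, initially $[0,1]$. Suppose the next point $v$ satisfies $v+I\subseteq[0,R]$. Then $\Theta(v+I)$ has length at least $3$. This holds at $v=0$ by Property 2, and later by Property 3, since the preceding step leaves an image of length $1/2$. Shrink $I$ so that

$$\Theta(v+I)=[j-\tfrac14,\ j+\tfrac14],$$

with $j$ odd if $v\in A$ and even otherwise. The required inequality at $v$ then holds throughout $I$.

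If instead $v+\max I>R$, choose $b=\max I$ and stop. Now $v>B$, so neither $v$ nor any later point belongs to $A$. Property 1 handles all of them. ∎

Storing bits in blocks is the source of the square-root rates in [9, 11]. Those constructions use extra registers to compute the block containing an address. We let the defect $s$ select the block and the class. After magnification, it runs through all these choices arbitrarily close to every grid point.

**Lemma C.4.** *For nonempty $P_1,\dots,P_N\subseteq\mathcal G$ and any $\eta>0$, there is a classifier of width $w_c$ and depth $O(\sqrt{NM}+N)$ with $d_H(P_n,\hat K_n)\le\eta$ for all $n$. The depth bound does not depend on $\eta$.*

*Proof.* Let $B$ be the largest power of two not exceeding $\min\{M,\sqrt{NM}\}$, and put $S=M/B$. For $n\le N$ and $i\le S$, let

$$A_{n,i}=a(P_n)\cap[(i-1)B,iB].$$

Lemma C.3, with $V$ from Lemma C.2, gives a shift $b_{n,i}$ for each of these sets.

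Choose distinct $\lambda_1,\dots,\lambda_N\in(-1,1)$. Each $\lambda_n$ has exactly $S$ real preimages $\zeta_{n,i}$ under $T_S$, all in $(-1,1)$. Choose $g$ of order $NS$ with $g(\zeta_{n,i})=b_{n,i}$. The convex function $h=\sum_n\rho(\cdot-\lambda_n)$ has a supporting line $\ell_n$ touching its graph only at $\lambda_n$. Define

$$u=Cs-1,\qquad v=\Phi(a+g(u)),\qquad\lambda=T_S(u),$$

$$c_n=-v-C'\big(h(\lambda)-\ell_n(\lambda)\big).$$

Starting from $(a,s)$, this uses two registers, which finally hold $v+C'h(\lambda)$ and $\lambda$. The total cost is

$$O(\sqrt M+NS+B+\log M+N)=O(\sqrt{NM}+N).$$

Decrease $\eta$ so that each function $\Phi(a(\cdot)+b_{n,i})$ varies by less than $1/2$ between points of $X$ at distance less than $\eta$. By Lemma C.2(ii) and (iii), the points of $\mathcal G$ are isolated zeros of $s$. We can therefore choose $C$ so large that:

- every $x\in X$ with $u(x)\le1$ is at distance less than $\eta$ from a zero of $s$ in $X$;
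- every $\xi\in\mathcal G$ is at distance less than $\eta$ from a point of $X$ where $u>1$.

Let $\xi\in P_n$, and choose $i$ with $a(\xi)\in A_{n,i}$. Since $u(\xi)=-1$, the intermediate value theorem gives $x\in X$ with $\|x-\xi\|<\eta$ and $u(x)=\zeta_{n,i}$. There $\lambda=\lambda_n$ and $v<0$. So $c_n(x)>0$, whatever $C'$ is.

Conversely, suppose $x\in X$ satisfies $\lambda(x)=\lambda_n$ and $v(x)\le0$. Then $u(x)=\zeta_{n,i}$ for some $i$, so $s$ has a zero $x'\in X$ with $\|x-x'\|<\eta$. At that zero, $\Phi(a(x')+b_{n,i})<1/2$. Hence $a(x')\in A_{n,i}$, and Lemma C.2(iii) gives $x'\in P_n$.

By (P), a large $C'$ therefore makes $c_n$ negative at all points of $X$ at distance at least $\eta$ from $P_n$. A sufficiently close network of the same width and depth bound preserves these strict inequalities. ∎

### C.3 Proof of Theorem 3.1

Choose finite sets $P_n\subset X$ with $d_H(P_n,K_n)\le\epsilon/2$, as follows. If $\sigma$ is curved or cornered, let $q$ be the least power of two with $16\sqrt d/q\le\epsilon/2$, and take

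$$P_n=\{\xi\in\mathcal G:\operatorname{dist}(\xi,K_n)\le\epsilon/2\}.$$

Otherwise take sufficiently fine finite nets, perturbed within $X$ to be pairwise disjoint.

Lemma B.3 gives networks $\hat f_n$ of width $w_f$ with $\|\hat f_n-f_n\|<\epsilon$ on $P_n$. For some $0<\eta<\epsilon/2$, this inequality holds on the closed $\eta$-neighborhood of $P_n$ in $X$.

Use Lemma C.4 in the first case, and Lemma C.1 with sufficiently small $r'$ in the second. We obtain a classifier of width $w_c$ with $d_H(P_n,\hat K_n)\le\eta$. Hence $\mathcal E(F|\hat F)<\epsilon$.

In the first case $M=q^d=O_d(\epsilon^{-d})$, which gives the depth bound. A classifier of width $w_c$ and depth $L$ has size $O_d(L+N)$, which gives the size bound. The assertion about $D_{PC}$ follows from Proposition 2.2, applied to a minimal representation. ∎

### C.4 Proof of Theorem 3.4

Fix $\delta>0$. By inner regularity, choose compact sets $A_n\subseteq K_n\setminus\bigcup_{k\ne n}K_k$ with $\mathbb P(K_n\setminus A_n)<\delta$. Each $K_n$ has positive distance from every $A_k$ with $k\ne n$. We can therefore add finitely many points of $X$ to the $A_n$ so that they remain disjoint and $d_H(A_n,K_n)<\delta$.

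Take a cubic lattice whose cells have diameter less than $\delta$ and less than all distances between distinct $A_n$. Translate it so that its hyperplanes are $\mathbb P$-null and contain no facet of $X$. This excludes only countably many translations in each coordinate. Let $P_n$ be the set of centers of the closed cells meeting $A_n$.

Choose $r<r'$ just below half the side length. Then every $Q_\xi$ with $\xi\in\bigcup_nP_n$ meets $X$, and the concentric cubes of half-side $r$ in all cells have total mass greater than $1-\delta$. Lemma C.1 gives pairwise disjoint parts with

$$d_H(K_n,\hat K_n)<2\delta,\qquad\mathbb P(K_n\triangle\hat K_n)\le2\delta+\mathbb P\{0<\operatorname{dist}(\cdot,K_n)\le2\delta\}.$$

Both bounds tend to zero with $\delta$.

Choose points $x_\xi\in Q_\xi\cap X$ and distinct integers $j_\xi$. By Lemma B.3, a network $g_n$ of width $w_f$ satisfies $\|g_n(j_\xi)-f_n(x_\xi)\|<\delta$ for $\xi\in P_n$. Use (2) with $t_\xi=\Lambda j_\xi$. For large $\Lambda$, the map $g_n(H_1/\Lambda)$ differs from $f_n(x_\xi)$ by less than $\delta$ throughout $Q'_\xi$. It is attainable at width $\max\{w_c,w_f\}=\max\{w_c,D\}$, so a network $\hat f_n$ of this width has the same property.

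Uniform continuity of the $f_n$ now gives $\mathcal E(F|\hat F)\to0$ as $\delta\to0$. Finally,

$$\|f-\hat f\|_{L^p(\mathbb P)}\le\sum_{n=1}^N\Big(\mathcal E(F|\hat F)+\|f_n\|_\infty\,\mathbb P(K_n\triangle\hat K_n)^{1/p}\Big)\to0.$$

A sufficiently small $\delta$ gives all three inequalities. ∎
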